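# Shape calculus for unfitted discretizations: a short proof of the boundary-face dilation formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berggren's shape calculus gives exact directional derivatives of volume and surface integrals over a domain described by a continuous, piecewise-linear level-set function on a fixed simplicial mesh. This article gives a short, self-contained proof of both formulas. The volume formula, for element-wise continuous integrands, follows from Fubini's theorem and dominated convergence. The surface formula, for element-wise $C^1$ integrands, then follows by applying the divergence theorem on each element with the normal frozen at its unperturbed value. The proof holds in any dimension $d\ge2$, provided that either the perturbation of the level-set function is nonnegative or the level-set function is nonzero at all mesh nodes. In the first case, it yields a one-sided derivative of the surface integral, with traces taken from inside the domain, even when the boundary passes through mesh nodes or runs along mesh faces.

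## 1 Introduction

In shape optimization with a fictitious-domain method, the mesh stays fixed and the design variables are often the nodal values of a level-set function. A descent algorithm then needs the derivatives of volume and surface integrals with respect to these values. Since the discrete boundary has kinks and the integrands may jump between elements, the classical formulas for smooth domains do not apply.

Building on the dilations of Delfour [3], Berggren [1] derived the exact derivatives for piecewise-linear level-set functions in two and three dimensions [1, Thms. 5.1, 5.2, 6.7, 6.11]. His proof parametrizes the region swept by the boundary along rays through a mesh node and computes the Jacobian to obtain a coarea-type formula. This is done for elements and for faces. For the surface integral, the normals of all intermediate boundaries are then assembled into a vector field on the swept region, which is inserted into an integration-by-parts formula with jump terms. The surface formula is proved for boundaries that avoid the mesh nodes.

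Several extensions have appeared. Wegert et al. [9] allow the boundary to meet that of the hold-all. Wegert, Berggren, and Challis [10] carry the ray parametrization over to convex polytopes in order to treat several level-set functions, and Manyer and Wegert [6] develop the calculus on manifolds. These works also adopt the assumption that the boundary avoids the nodes. By other routes, Shahan and Walker [8] prove Fréchet differentiability of volume functionals, and Gangl and Gfrerer [4] compute two-dimensional sensitivities for each cut configuration.

The purpose of this article is to show that the formulas of [1] need neither the ray parametrization, nor a coarea formula, nor an extension of the normal field. Two observations suffice.

1. On each line normal to the unperturbed cut, the perturbed level-set function is affine with an explicit zero. Integration along these parallel lines gives the volume formula on a simplex of any dimension.
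2. Within an element, the perturbed and unperturbed normals satisfy $\boldsymbol n\cdot\boldsymbol n_t=1+O(t^2)$. To first order, the surface integral of $f$ is therefore the flux of $f\boldsymbol n$, where $\boldsymbol n$ is a *constant* vector. The divergence theorem turns this flux into volume integrals over the element and its faces, to which the first observation applies.

For nonnegative perturbations, such as the nodal basis functions used in [1], the argument works whether or not the boundary meets a node. It thus also gives the one-sided surface formula in the case that [1] leaves open. Several level-set functions and curved geometries are not considered here.

The ingredients have precedents. Differentiation of an integral over a polytope with a moving facet is classical, and arguments by dominated convergence appear in Gu et al. [5, Prop. 2.4] and Rademacher [7, Lemma 4]. For a constant integrand, identity (4.3) below is Minkowski's relation among the facet areas and normals of a polytope; a differentiated counterpart for parallel displacements appears in Bobenko and Izmestiev [2, eq. (26)]. Closest to the second observation is [9, Lemma 2], where the divergence theorem on the whole domain reduces a flux integral to the volume formula. The step taken here is to freeze the normal element by element, so that the general surface integral admits such a reduction.

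The setting is given in § 2 and the theorems in § 3. The proofs, which use no result from the works above, are collected in § 4.

## 2 Domain paths using level-set perturbations

Let the hold-all $D\subset\mathbb R^d$, $d\ge2$, be a bounded polyhedral domain with a conforming, nondegenerate simplicial triangulation $\mathscr T_h$. Elements and their faces, which have codimension one, are taken to be relatively open. Let $W_h$ be the space of continuous functions on $\overline D$ that are affine on each element. We write $f\in C^k(\overline{\mathscr T}_h)$ if each restriction $f|_K$ extends to a function $f_K\in C^k(\overline K)$.

For $\phi,w\in W_h$, define

$$
\phi_t=\phi+tw,\qquad \Omega_t=\{\,\boldsymbol x\in\overline D\mid\phi_t(\boldsymbol x)<0\,\},\qquad\Omega=\Omega_0. \tag{2.1}
$$

The boundary $\partial\Omega_t$ is taken relative to $\overline D$. It is the ordinary boundary when $\Omega_t\subset\subset D$, as in [1].

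*Assumption 2.1.* At least one of the following conditions holds.

- (A) $w\ge0$.
- (B) $\phi$ is nonzero at every mesh node.

In [1], $w$ is a Lagrangian basis function, so (A) always holds there. Condition (B) is the additional requirement [1, Assumption 6.4] that the zero level set avoid the nodes.

Under either condition, $\phi_t$ is negative at exactly the same nodes as $\phi$ for all sufficiently small $t\ge0$. We consider only such $t$. Call an element or face $P$ *cut* if $\phi$ is negative at some but not all of its vertices. An uncut $P$ is either contained in $\Omega_t$ for all these $t$ or disjoint from $\Omega_t$ for all these $t$. For a cut $P$, the gradient $\nabla_P\phi$ within the affine hull of $P$ is nonzero, and we set

$$
\Gamma_P(t)=\{\,\boldsymbol x\in\overline P\mid\phi_t(\boldsymbol x)=0\,\},\qquad\Gamma_P=\Gamma_P(0).
$$

The boundary $\partial\Omega_t$ is the union of the sets $\Gamma_K(t)$ over the cut elements, and we define

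$$
\int_{\partial\Omega_t}g\,dS=\sum_{K\text{ cut}}\int_{\Gamma_K(t)}g_K\,dS. \tag{2.2}
$$

Under (B), this is the usual surface integral. If a mesh face lies in $\partial\Omega_t$, definition (2.2) takes the limit of $g$ from inside $\Omega_t$, once from each side if $\Omega_t$ occupies both.

The outward normal of $\Omega$ in a cut element $K$, and the outward normal of $\Omega\cap S$ within a cut face $S$, are

$$
\boldsymbol n=\frac{\nabla_K\phi}{|\nabla_K\phi|},\qquad \boldsymbol n^S=\frac{\nabla_S\phi}{|\nabla_S\phi|}.
$$

Thus $|\partial_n\phi|=|\nabla_K\phi|$ and $|\partial_{n^S}\phi|=|\nabla_S\phi|$.

Every element $K$ adjacent to a cut face $S$ is itself cut. Let $\boldsymbol\nu_S$ be the unit normal of $S$ pointing out of $K$, and let $c=\boldsymbol n\cdot\boldsymbol\nu_S$. Since $\nabla_S\phi\neq\boldsymbol 0$, we have $|c|<1$. The vector $\boldsymbol n^S$ is the normalized projection of $\boldsymbol n$ onto the face. The outward *co-normal* $\boldsymbol m_K$ of $\Gamma_K$ at $S$ is the normalized projection of $\boldsymbol\nu_S$ onto the plane of the cut. That is,

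$$
\boldsymbol n^S=\frac{\boldsymbol n-c\,\boldsymbol\nu_S}{\sqrt{1-c^2}},\qquad
\boldsymbol m_K=\frac{\boldsymbol\nu_S-c\,\boldsymbol n}{\sqrt{1-c^2}}. \tag{2.3}
$$

On $S$, we write $[\![f\boldsymbol m]\!]=\sum_Kf_K\boldsymbol m_K$, summing over the two adjacent elements, or over the single one if $S\subset\partial D$.

## 3 Directional derivatives of volume and surface integrals

We allow the integrand to depend on $t$ and assume that $f_t,f,f'\in C^0(\overline{\mathscr T}_h)$ satisfy $f_0=f$ and

$$
f_t=f+tf'+o(t)\quad\text{as }t\to0^+,\text{ uniformly on each element}. \tag{3.1}
$$

This holds whenever $t\mapsto f_t$ is continuously differentiable with values in $C^0(\overline{\mathscr T}_h)$, as in [1]. The quantities of interest and their directional semiderivatives are

$$
J_1(\phi_t)=\int_{\Omega_t}f_t\,dV,\qquad J_2(\phi_t)=\int_{\partial\Omega_t}f_t\,dS,\qquad
dJ_k(\phi;w)=\lim_{t\to0^+}\frac{J_k(\phi_t)-J_k(\phi)}t .
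$$

**Theorem 3.1.** *Under Assumption 2.1 and condition (3.1),*

$$
dJ_1(\phi;w)=\int_\Omega f'\,dV-\int_{\partial\Omega}f\,\frac{w}{|\partial_n\phi|}\,dS, \tag{3.2}
$$

*where $f$ and $\partial_n\phi$ on $\partial\Omega$ are limits from inside $\Omega$, as in (2.2). If (B) holds and (3.1) is valid also as $t\to0^-$, the derivative is two-sided.*

**Theorem 3.2.** *Under Assumption 2.1 and condition (3.1), and for $f\in C^1(\overline{\mathscr T}_h)$,*

$$
dJ_2(\phi;w)=\int_{\partial\Omega}\Big(f'-\frac{\partial f}{\partial n}\frac{w}{|\partial_n\phi|}\Big)\,dS
-\sum_{S\text{ cut}}\int_{\Gamma_S}\boldsymbol n^S\cdot[\![f\boldsymbol m]\!]\,\frac{w}{|\partial_{n^S}\phi|}\,d\gamma, \tag{3.3}
$$

*with integrals over $\partial\Omega_t$ and $\partial\Omega$ defined by (2.2). Here $d\gamma$ is the $(d-2)$-dimensional measure, which means point evaluation for $d=2$. If (B) holds and (3.1) is valid also as $t\to0^-$, the derivative is two-sided.*

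Theorem 3.1 contains [1, Thms. 5.1 and 6.7]. Under (B), the set $\partial\Omega\cap S$ is empty for an uncut face and agrees with $\Gamma_S$ up to a $\gamma$-null set for a cut face. Hence Theorem 3.2 contains [1, Thms. 5.2 and 6.11].

*Remark 3.3.* Let $f$ be independent of $t$, let $w\ge0$, and suppose that $\phi$ vanishes identically on no element. For small $t\geq 0$, we then have $J_1(\phi-tw)=\int_Df\,dV-J_1(-\phi+tw)$. The derivative of $J_1$ as $t\to0^-$ therefore equals $dJ_1(-\phi;w)$. This is formula (3.2) for the region $\{\phi>0\}$, so the limits are taken from the exterior, as noted in [1].

*Remark 3.4.* Without (B), the derivative in Theorem 3.2 can be only one-sided. Let $d=2$ and $\phi=x_2$, and let the mesh contain the triangle $K$ with vertices $(0,0)$ and $(\pm1,-1)$. Take $w$ to be the basis function at the origin and $f$ the indicator function of $K$. For small $|t|$, we find $J_2(\phi_t)=2t/(1+t)$ if $t\ge0$ and $J_2(\phi_t)=0$ if $t\le0$. In formula (3.3), each of the two slanted faces has $\Gamma_S=\{(0,0)\}$ and contributes $1$.

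## 4 Proofs

### 4.1 The domain integral $J_1$

The following lemma treats elements and faces at the same time. Integrals over a simplex $P$ of dimension $k$ use the $k$-dimensional measure, and those over $\Gamma_P$ use the $(k-1)$-dimensional measure, which is the counting measure for $k=1$.

**Lemma 4.1.** *Let Assumption 2.1 hold, let $P$ be a cut element or a cut face, and let $g\in C^0(\overline P)$. Then*

$$
\frac{d^+}{dt}\bigg|_{t=0}\int_{P\cap\Omega_t}g=-\int_{\Gamma_P}g\,\frac{w}{|\nabla_P\phi|}. \tag{4.1}
$$

*Proof.* We work in the affine hull of $P$, extending $\phi$ and $w$ affinely and $g$ by zero outside $\overline P$. Let $H=\{\phi=0\}$, $a=|\nabla_P\phi|$, $\boldsymbol e=\nabla_P\phi/a$, and $b=\boldsymbol e\cdot\nabla_Pw$. For $\boldsymbol y\in H$,

$$
\phi_t(\boldsymbol y+s\boldsymbol e)=(a+tb)s+tw(\boldsymbol y).
$$

For small $t$, this is negative precisely when $s<s_t(\boldsymbol y)=-tw(\boldsymbol y)/(a+tb)$. Fubini's theorem and the substitution $s=\theta s_t(\boldsymbol y)$ give

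$$
\begin{aligned}
\frac1t\Big(\int_{P\cap\Omega_t}g-\int_{P\cap\Omega}g\Big)
&=\frac1t\int_H\int_0^{s_t(\boldsymbol y)}g(\boldsymbol y+s\boldsymbol e)\,ds\,d\boldsymbol y\\
&=-\frac1{a+tb}\int_H\int_0^1w(\boldsymbol y)\,g\big(\boldsymbol y+\theta s_t(\boldsymbol y)\boldsymbol e\big)\,d\theta\,d\boldsymbol y .
\end{aligned} \tag{4.2}
$$

The last integrand is uniformly bounded and vanishes unless $\boldsymbol y$ lies in the orthogonal projection of $\overline P$ onto $H$. By dominated convergence, it suffices to show that $g(\boldsymbol y+\theta s_t(\boldsymbol y)\boldsymbol e)\to g(\boldsymbol y)$ for almost every $\boldsymbol y\in H$.

If $\boldsymbol y\notin\Gamma_P$, both values are zero for small $t$, since $\overline P$ is closed. The boundary in $H$ of the polytope $\Gamma_P$ is a null set. So let $\boldsymbol y$ be interior to $\Gamma_P$ in $H$. As $g$ is continuous on $\overline P$, we only need the points $\boldsymbol y+\theta s_t(\boldsymbol y)\boldsymbol e$ to lie in $\overline P$ for small $t$.

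By convexity, $\overline P$ contains the pyramid with base $\Gamma_P$ and apex at a vertex where $\phi<0$. It therefore contains $\boldsymbol y+s\boldsymbol e$ for all small $s\le0$. This settles case (A), where $s_t(\boldsymbol y)\le0$. In case (B), there is also a vertex where $\phi>0$, and the corresponding pyramid covers small $s\ge0$. $\square$

*Proof of Theorem 3.1.* Uncut elements do not contribute to the derivative. Summing (4.1) over the cut elements thus proves (3.2) for integrands independent of $t$. In general, condition (3.1) gives

$$
J_1(\phi_t)=\int_{\Omega_t}f\,dV+t\int_{\Omega_t}f'\,dV+o(t).
$$

The second integral tends to $\int_\Omega f'\,dV$ by the case just proved, and (3.2) follows. Under (B), we may also apply (3.2) to $-w$ and $f_{-t}$. Its right side then changes sign, so the derivative is two-sided. $\square$

### 4.2 The boundary integral $J_2$

*Proof of Theorem 3.2.* Suppose first that $f$ is independent of $t$, and fix a cut element $K$. Up to null sets, the boundary of the convex polytope $K\cap\Omega_t$ is the disjoint union of

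- the set $\Gamma_K(t)$, with constant outward normal $\boldsymbol n_t=\nabla_K\phi_t/|\nabla_K\phi_t|$, and
- the sets $S\cap\Omega_t$ for the faces $S$ of $K$, with outward normals $\boldsymbol\nu_S$.

This remains true when $\Gamma_K(t)$ is the closure of a face $S$, since $S\cap\Omega_t$ is then empty. The divergence theorem for the field $f_K\boldsymbol n$, with the constant vector $\boldsymbol n=\boldsymbol n_0$, reads

$$
(\boldsymbol n\cdot\boldsymbol n_t)\int_{\Gamma_K(t)}f_K\,dS
=\int_{K\cap\Omega_t}\boldsymbol n\cdot\nabla f_K\,dV-\sum_{S\subset\partial K}(\boldsymbol n\cdot\boldsymbol\nu_S)\int_{S\cap\Omega_t}f_K\,dS. \tag{4.3}
$$

On the left, $\boldsymbol n\cdot\boldsymbol n_t=1-\tfrac12|\boldsymbol n_t-\boldsymbol n|^2=1+O(t^2)$. On the right, the integrals over uncut faces are constant in $t$, and Lemma 4.1 applies to all the others. Dividing by $\boldsymbol n\cdot\boldsymbol n_t$ and differentiating, we obtain

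$$
\frac{d^+}{dt}\bigg|_{t=0}\int_{\Gamma_K(t)}f_K\,dS
=-\int_{\Gamma_K}\frac{\partial f_K}{\partial n}\frac w{|\partial_n\phi|}\,dS
+\sum_{\substack{S\subset\partial K\\ S\text{ cut}}}(\boldsymbol n\cdot\boldsymbol\nu_S)\int_{\Gamma_S}f_K\frac w{|\partial_{n^S}\phi|}\,d\gamma. \tag{4.4}
$$

By expressions (2.3), we have the elementary identity (also recorded in [6, Lemma 3.7])

$$
\boldsymbol n^S\cdot\boldsymbol m_K=\frac{c-2c+c^3}{1-c^2}=-\boldsymbol n\cdot\boldsymbol\nu_S .
$$

Inserting it into (4.4) and summing over the cut elements proves (3.3) for integrands independent of $t$.

In particular, $\int_{\partial\Omega_t}g\,dS\to\int_{\partial\Omega}g\,dS$ for every $g\in C^1(\overline{\mathscr T}_h)$. The choice $g=1$ shows that the total area stays bounded. By uniform approximation with element-wise polynomials, the convergence therefore holds for $g=f'$ as well. Condition (3.1) now gives

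$$
J_2(\phi_t)=\int_{\partial\Omega_t}f\,dS+t\int_{\partial\Omega}f'\,dS+o(t),
$$

which proves (3.3) in general. Under (B), two-sidedness follows as before by passing to $-w$ and $f_{-t}$. $\square$
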